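# Asymptotically Optimal Non-Adaptive Algorithms for Global Optimization of Matérn-Type Gaussian Fields of Non-Integer Smoothness below Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive algorithms that approximate the maximum of a random function on $[0,1]^d$ by the largest of $n$ observed values. The function is a smooth trend plus a Gaussian field with stationary increments. Its spectral density is positive and asymptotically homogeneous of degree $-d-2H$, where $0<H<2$ and $H\neq1$, and its variogram satisfies derivative bounds away from the origin. Matérn fields of these smoothnesses and fractional Brownian fields are examples. We find the exact asymptotics of the minimal average error, both for independent random sites and for deterministic sites. In both cases the optimal density of sites is proportional to $h^{d/(d+H)}$, where $h$ is the density of the maximizer in the interior of the cube. The ratio of the two minimal errors tends to a limit in $(1,\Gamma(2+H/d)]$. The main step is a limit theorem for the field near its maximizer, which requires no Markov property.

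**Key words:** Global optimization, average performance, Gaussian random fields, Matérn covariance, fractional Brownian motion.

## 1. Introduction

A non-adaptive optimization algorithm chooses all of its observation sites before seeing any function value. Given a probability on the objective functions, the basic questions are where the sites should go and how small the average error can be made.

Al-Mharmah and Calvin (1996) answered these questions for Brownian motion and independent sites. The best density is Beta(2/3,2/3), the normalized $2/3$ power of the density of the maximizer. They explained the exponent by a heuristic of diminishing returns, and left open how that heuristic extends to other probabilities. They also raised the comparison between random and deterministic sites.

Our purpose is to settle both matters for a class of Gaussian fields in any dimension $d$. The fields have stationary increments and smoothness $H\in(0,2)\setminus\{1\}$, in the sense of assumptions (A1) and (A2) below, and any smooth trend may be added. The class contains the fractional Brownian fields and the Matérn priors of smoothness $1/2$ and $3/2$. We show that the maximizer has a density $h$ in the interior of the cube, and that the minimal average error of the best observed value is asymptotic to

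$$\kappa\left(\int h(t)^{d/(d+H)}\,dt\right)^{(d+H)/d}n^{-H/d}.\tag{1}$$

There is one constant $\kappa$ for independent identically distributed sites and a strictly smaller one for deterministic sites. Both depend only on the high-frequency limit of the spectrum. The trend and the remaining covariance structure enter only through $h$.

Most earlier sharp results concern Brownian motion; see Ritter (1990), Asmussen, Glynn and Pitman (1995), Calvin (1996), and Calvin and Glynn (1997). Wasilkowski (1992) gave bounds for folded Wiener measures. Grünewälder et al. (2010) gave an upper bound, with a logarithmic factor, for Hölder covariances. Vazquez and Bect (2011) remark on the scarcity of such results.

An exact constant requires a description of the function near its maximizer. For Brownian motion this is supplied by the three-dimensional Bessel process, and for Lévy processes by Ivanovs (2018). Groeneboom, Jongbloed and Wellner (1999) constructed integrated Brownian motion conditioned to be positive. All of these use the Markov property. Bisewski and Jasnovidov (2021) pointed out the lack of a corresponding result for fractional Brownian motion. The closest work to ours is that of Mönch (2026), who obtained the limit at the maximizer for one-parameter fractional Brownian motion with $H<1/2$, and identified it through conditioning on finite grids. Theorem 3.1 gives the limit for our whole class, conditionally on the location of the maximizer and with moment bounds.

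The proof combines two known devices. One is the coupling of Langevin diffusions by a common noise, as in Funaki and Spohn (1997). The other is conjugation by a weight, as in Combes and Thomas (1973). With a power of the distance to the maximizer as weight, they show that distant scales hardly influence one another even after the conditioning. The passage from the local limit to (1), and the bound $\Gamma(2+H/d)$, follow the pattern of quantization theory (Zador 1982; Graf and Luschgy 2000).

Section 2 states the assumptions. Section 3 treats the field near its maximum, Section 4 derives the optimal algorithms, and Section 5 discusses the results.

## 2. Notation

Let $D=[0,1]^d$, with interior $D^\circ$. Fix $H\in(0,2)\setminus\{1\}$. The objective function is $f=m+X$, where $m\in C^\infty(\mathbb R^d)$ is deterministic and $X$ is a centered continuous Gaussian field on $\mathbb R^d$ with variogram

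$$v(x)=E\big(X(t+x)-X(t)\big)^2=\int|e^{i\xi\cdot x}-1|^2\varphi(\xi)\,d\xi.\tag{2}$$

Here $\varphi$ is even and $\int\min(1,|\xi|^2)\varphi(\xi)\,d\xi<\infty$. We assume throughout:

**(A1)** The density $\varphi$ is bounded away from zero on bounded sets, and $\varphi(\xi)/\varphi_0(\xi)\to1$ as $|\xi|\to\infty$. The function $\varphi_0$ is positive and continuous on $\mathbb R^d\setminus\{0\}$, and homogeneous of degree $-d-2H$.

**(A2)** The variogram is $C^\infty$ away from the origin, and $|\partial^\beta v(x)|\le C_\beta|x|^{2H-|\beta|}$ whenever $0<|x|\le1$ and $|\beta|\ge2H$.

The Matérn field has $\varphi(\xi)\propto(\lambda^2+|\xi|^2)^{-H-d/2}$. Its variogram is a smooth function plus $|x|^{2H}$ times a smooth function, so both assumptions hold. They also hold for the fractional Brownian field $v(x)=|x|^{2H}$, $H<1$, and they are preserved by invertible linear changes of variable.

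By Kolmogorov's criterion, $f$ is locally of Hölder class $C^{H'}$ for every $H'<H$, and the corresponding norm of $f-f(0)$ on $D$ has finite moments. The maximum $f^*$ over $D$ is attained at an almost surely unique point $t^*$ (Kim and Pollard 1990, Lemma 2.6). We write $P^t$ and $E^t$ for regular conditional probability and expectation given $t^*=t$.

The error of a finite set of sites $T\subset D$ is

$$\Delta(T)=f^*-\max_{t\in T}f(t).$$

Let $\Delta_n^\nu$ be the error of $n$ sites drawn independently of each other and of $f$ from a distribution $\nu$ on $D$. The minimal average errors are

$$e_n^{\rm ran}=\inf_\nu E\Delta_n^\nu,\qquad e_n^{\rm det}=\inf_{\#T\le n}E\Delta(T).$$

The distribution $\nu$ may depend on $n$. By averaging, $e_n^{\rm det}$ is also the minimal error over all random sets of $n$ sites independent of $f$.

We use the abbreviations

$$\alpha=H/d,\quad s=H+d/2,\quad k=\lceil H\rceil,\quad \delta=\operatorname{dist}(H,\mathbb Z),\quad\theta=\tfrac12\min(H,1).$$

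Put $\iota=k-1$; terms multiplied by $\iota$ are absent when $H<1$. The letters $c,C$ denote positive constants. The volume of a set $Q$ is $|Q|$.

Let $\|u\|_{\pm s}^2=\int(1+|\xi|^2)^{\pm s}|\hat u(\xi)|^2d\xi$ be the Sobolev norms. Suppose $\lambda$ is a finite combination of point masses, and of their first derivatives if $H>1$, with $\lambda(1)=0$. Since $\varphi\ge c(1+|\xi|^2)^{-s}$, the Cauchy–Schwarz inequality gives

$$|\lambda(u)|\le C\|u\|_s\,(\operatorname{Var}\lambda(X))^{1/2},\qquad u\in C_c^\infty(\mathbb R^d).\tag{3}$$

By the Cameron–Martin theorem, adding a smooth function to $X$ therefore changes the law of its increments on a bounded set to an equivalent law.

## 3. The Field near Its Maximum

Given the maximizer over a grid, the differences from the maximal value form a Gaussian vector conditioned to be nonnegative. Lemmas 3.1–3.3 give estimates for such vectors that are uniform in the grid. We begin with the unconditioned field.

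Define

$$R(x)=X(0)+\iota\,x\cdot\nabla X(0)-X(x),\qquad G=R-\iota\,E[R\mid\nabla X(0)],$$

and let $v_1(x)=v(x)-\frac\iota2x^\top\nabla^2v(0)x$. The even function $v$ has continuous derivatives of all orders below $2H$, and those of $v_1$ vanish at the origin. Integrating (A2) along rays gives, on bounded sets,

$$|\partial^\beta v_1(x)|\le C_\beta|x|^{2H-|\beta|}\quad\text{for all }\beta.\tag{4}$$

Direct calculation from (2) gives

$$2\operatorname{Cov}(R(x),R(y))=v_1(x)-\iota\,y\cdot\nabla v_1(x)-\big[v_1(y-x)-v_1(y)+\iota\,x\cdot\nabla v_1(y)\big],\tag{5}$$

$$R(x)-G(x)=-\tfrac\iota2\nabla v_1(x)^\top\Sigma_0^{-1}\nabla X(0),\tag{6}$$

where $\Sigma_0$ is the nonsingular covariance matrix of $\nabla X(0)$.

For $r$ in any bounded range,

$$E\big(G(x)-G(x')\big)^2\le Cr^{2H}\big(|x-x'|/r\big)^{4\theta},\qquad |x|,|x'|\le r.\tag{7}$$

For $H<1$ this is (4). For $H>1$ it follows from $E|\nabla X(x)-\nabla X(0)|^2\le C|x|^{2H-2}$, since conditioning reduces variances.

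Put $e_\xi(x)=e^{i\xi\cdot x}-1-\iota\,i\xi\cdot x$. For finitely supported $\mu$ we have $\operatorname{Var}\mu(R)=\int|\mu(e_\xi)|^2\varphi(\xi)\,d\xi$. Let $B$ be the centered Gaussian field defined by the same formula with $\varphi_0$ in place of $\varphi$. Then

$$G^\varepsilon:=\varepsilon^{-H}G(\varepsilon\,\cdot)\Rightarrow B\quad\text{in }C(\mathbb R^d)\text{ as }\varepsilon\to0,\tag{8}$$

for the topology of locally uniform convergence. Indeed, a bounded range of frequencies contributes variance $O(\varepsilon^{2k-2H})$, and the term (6) contributes variance $O(\varepsilon^{2H-2})$. The remaining frequencies are handled by the substitution $\xi\mapsto\xi/\varepsilon$ and dominated convergence. Tightness follows from (7).

Let $A_j=\{2^{j-1}\le|x|\le2^{j+1}\}$. Choose a smooth $\chi\ge0$ supported in $A_0$ such that the functions $\chi_j=\chi(2^{-j}\cdot)$ sum to one away from the origin. Every $x\neq0$ has $\chi_j(x)\ge1/2$ for some $j$. For $a$ smooth away from the origin, put

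$$\psi_j=2^{jH}\chi_j,\qquad [a]_j=2^{-jH}\|\chi\cdot a(2^j\cdot)\|_s.$$

Fix $J$ with $2^J\ge2\sqrt d$. Scale indices $i,j$ are at most $J$ unless stated otherwise.

Let $S$ be any finite subset of $\{0<|x|\le\sqrt d\}$. The covariance matrix $\Sigma$ of $G$ on $S$ is nonsingular by (3). For $u,u'\in\mathbb R^S$ write

$$\langle u,u'\rangle_*=u^\top\Sigma^{-1}u',\qquad |u|_*^2=\langle u,u\rangle_*.$$

This norm is dual to $\|\mu\|=(\operatorname{Var}\mu(G))^{1/2}$ on signed measures on $S$. All constants below are independent of $S$, $i$ and $j$.

**LEMMA 3.1.** *There is $\eta\in(0,\min(\delta,\theta))$ such that, for both weights $w(x)=|x|^{\pm\eta}$,*

$$|\chi_ja|_*\le C[a]_j,\qquad |w\chi_ja|_*\le Cw(2^j)[a]_j,\tag{9}$$

$$\big|\langle wu,w^{-1}u'\rangle_*-\langle u,u'\rangle_*\big|\le\tfrac12|u|_*|u'|_*,\tag{10}$$

*where $w(2^j)=2^{\pm\eta j}$.*

*Proof.* We have $\mu(G)=-\lambda(X)$, where $\lambda(1)=0$ and $\lambda-\mu$ is supported at the origin. Hence (3) gives

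$$|\mu(U)|\le C\|U\|_s\|\mu\|,\qquad U\in C_c^\infty(\mathbb R^d\setminus\{0\}).\tag{11}$$

Since $\|U\|_s\le C2^{-jH}\|U(2^j\cdot)\|_s$, this proves (9).

For a measure $\lambda$ on $A_j$, let $\lambda^\circ$ be its image under $x\mapsto2^{-j}x$, and put $N_j(\lambda)=2^{jH}\|\lambda^\circ\|_{-s}$. We establish two estimates:

$$\sum_jN_j(\chi_j\mu)^2\le C\|\mu\|^2,\tag{12}$$

$$|\operatorname{Cov}(\lambda(G),\lambda'(G))|\le C2^{-\delta|i-j|}N_j(\lambda)N_i(\lambda'),\tag{13}$$

for finitely supported $\lambda$ on $A_j$ and $\lambda'$ on $A_i$.

*Proof of (12).* Take finitely many test functions $u_j$ and set $U_j=2^{jH}(\chi u_j)(2^{-j}\cdot)$. By (11) and duality, it suffices to show that $\|\sum U_j\|_s^2\le C\sum\|u_j\|_s^2$. The $L^2$ part of the norm is controlled by $\|U_j\|_{L^2}\le C2^{js}\|u_j\|_s$.

For the homogeneous part, consider $I_{ij}=\int|\xi|^{2s}\hat U_i\overline{\hat U_j}\,d\xi$. By scaling, $|I_{ij}|\le C\|u_i\|_s\|u_j\|_s$. Away from the origin, the Fourier transform of $|\xi|^{2s}$ is a multiple of $|x|^{-d-2s}$. Thus, for $j\le i-3$,

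$$|I_{ij}|\le C2^{-i(d+2s)}\|U_i\|_{L^1}\|U_j\|_{L^1}\le C2^{-(i-j)(d+H)}\|u_i\|_s\|u_j\|_s.$$

Summation gives (12).

*Proof of (13).* For $\xi$ in a bounded set, $|\lambda^\circ(e_\xi)|\le C|\xi|^k\|\lambda^\circ\|_{-s}$. For $|\xi|\ge1$,

$$|\lambda^\circ(e_\xi)|\le|\widehat{\lambda^\circ}(\xi)|+C|\xi|^{k-1}\|\lambda^\circ\|_{-s}.$$

Using (A1) and $k-1<H<k$, we obtain

$$\operatorname{Var}\lambda(G)\le\operatorname{Var}\lambda(R)\le C2^{2jk}\|\lambda^\circ\|_{-s}^2+C2^{2jH}\int\frac{|\lambda^\circ(e_\xi)|^2}{|\xi|^{d+2H}}\,d\xi\le CN_j(\lambda)^2.$$

This proves (13) for $|i-j|\le4$.

Now let $j\le i-5$, and let $2^{-j}|x|$ and $2^{-i}|y|$ lie in $[1/4,4]$. By (4) and Taylor's formula, the three terms in (5) are at most constant multiples of

$$2^{2jH},\qquad \iota\,2^{i+j(2H-1)},\qquad 2^{jk+i(2H-k)}.$$

By (6), replacing $R$ by $G$ changes the covariance by at most $C\iota\,2^{(i+j)(2H-1)}$. Each of these four quantities is at most $C2^{(i+j)H}2^{-\delta(i-j)}$. Each derivative in $x$ costs a factor $C2^{-j}$, and each derivative in $y$ a factor $C2^{-i}$.

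Consequently all derivatives of the kernel $2^{-(i+j)H}\operatorname{Cov}(G(2^jx),G(2^iy))$ are $O(2^{-\delta(i-j)})$ on a fixed neighborhood of $A_0\times A_0$. Pairing this kernel with $\lambda^\circ\otimes\lambda'^\circ$ proves (13).

*Proof of (10).* For measures $\mu,\mu'$ on $S$, consider the entire function

$$\Phi(z)=\sum_{x,y\in S}\mu_x\mu'_y\,|x|^z|y|^{-z}\,\Sigma_{xy}.$$

For $|z|\le\delta/2$ we have $N_j(|x|^z\chi_j\mu)\le C2^{j\operatorname{Re}z}N_j(\chi_j\mu)$, since multiplication by a test function is bounded in $\|\cdot\|_{-s}$. On this disc, (12) and (13) give

$$|\Phi(z)|\le C\sum_{i,j}2^{-\delta|i-j|/2}N_j(\chi_j\mu)N_i(\chi_i\mu')\le C\|\mu\|\|\mu'\|.$$

By Cauchy's estimate, $|\Phi(\pm\eta)-\Phi(0)|\le\frac13\|\mu\|\|\mu'\|$ for a small $\eta$ independent of $S$.

Regarding $w$ as a diagonal matrix, this says that $w\Sigma w^{-1}=\Sigma^{1/2}(I+M)\Sigma^{1/2}$, where $M$ has operator norm at most $1/3$. Therefore

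$$w\Sigma^{-1}w^{-1}=\Sigma^{-1/2}(I+M)^{-1}\Sigma^{-1/2}.$$

As $(I+M)^{-1}-I$ has norm at most $1/2$, (10) follows. ∎

Let $\Pi_a$ be the law of $G+a$ on $S$, conditioned to be nonnegative on $S$. We write $Z$ for a vector with this law and $E_a$ for its expectation. Vectors $u\in\mathbb R^S$ are extended by $u(0)=0$. Define

$$p_i(u)=\max_{x\ne x'}\frac{2^{-iH}|u(x)-u(x')|}{(2^{-i}|x-x'|)^\theta}+|\langle\psi_i,u\rangle_*|,\qquad q_i(a)=\sum_{j:\,A_j\cap S\neq\emptyset}2^{-\eta|i-j|}[a]_j,$$

where $x,x'$ range over the points of $S\cup\{0\}$ of norm at most $2^{i+1}$.

The next lemma is the main tool. It says that a change of the mean at scale $2^j$ affects the conditioned vector at scale $2^i$ by a relative amount of order at most $2^{-\eta|i-j|}$.

**LEMMA 3.2.** *For $a,a'$ smooth away from the origin and each $i$, there is a coupling of $Z\sim\Pi_a$ and $Z'\sim\Pi_{a'}$ with*

$$\big(Ep_i(Z-Z')^2\big)^{1/2}\le Cq_i(a-a').$$

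*Moreover, $p_i(a)\le Cq_i(a)$.*

*Proof.* For either weight,

$$p_i(u)\le Cw(2^i)^{-1}|wu|_*.\tag{14}$$

To see this for the first term of $p_i$, note that (7) and duality give

$$|(wu)(x)-(wu)(x')|\le C2^{iH}(2^{-i}|x-x'|)^{2\theta}|wu|_*.$$

On a bounded set, a $2\theta$-Hölder function vanishing at the origin remains $\theta$-Hölder after multiplication by $|x|^{\pm\eta}$. This is checked separately for $|x-x'|$ above and below $\frac12\max(|x|,|x'|)$. For the second term, (10) gives $|\langle\psi_i,u\rangle_*|\le\frac32|w^{-1}\psi_i|_*|wu|_*$, and (9) applies.

Next, for a fixed weight $w$ and $b=a-a'$, we construct a coupling with

$$E|w(Z-Z')|_*^2\le9|wb|_*^2.\tag{15}$$

For $N>0$ consider the diffusion in $\mathbb R^S$

$$dZ_\sigma=\big[-\Sigma^{-1}(Z_\sigma-a)+NZ_\sigma^-\big]d\sigma+\sqrt2\,dW_\sigma,$$

where $z^-=\max(-z,0)$ coordinatewise. Its drift is Lipschitz and is the negative gradient of a strongly convex function. Its law therefore converges to the invariant law, which is that of $G+a$ reweighted by $\exp(-\frac N2\sum_x(z_x^-)^2)$.

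Define $Z'$ with $a'$ in place of $a$, using the same Brownian motion $W$ and the same starting point. The difference $U=Z-Z'$ is differentiable in $\sigma$. Since $z\mapsto z^-$ is nonincreasing, (10) gives

$$\begin{aligned}\frac d{d\sigma}\,\frac12\sum_xw(x)^2U(x)^2&\le-\langle w^2U,U-b\rangle_*\\&\le-\tfrac12|wU|_*^2+\tfrac32|wU|_*|wb|_*\\&\le-\tfrac14|wU|_*^2+\tfrac94|wb|_*^2.\end{aligned}$$

Hence the average of $|wU|_*^2$ over any time interval $[0,\sigma_1]$ is at most $9|wb|_*^2$. Evaluate the pair at a uniform time in this interval. Take subsequential weak limits, first as $\sigma_1\to\infty$ and then as $N\to\infty$. The marginals converge to $\Pi_a$ and $\Pi_{a'}$, which proves (15).

Finally, pass from $a'$ to $a$ by adding the finitely many relevant pieces $\chi_jb$ one at a time. For the $j$th piece choose the weight with $w(2^j)/w(2^i)=2^{-\eta|i-j|}$. By (9), (14) and (15), this step costs at most $C2^{-\eta|i-j|}[b]_j$ in the $L^2$ norm of $p_i$. Gluing the couplings and applying Minkowski's inequality proves the first assertion. Applying (9) and (14) to each $\chi_ja$ proves the second. ∎

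**LEMMA 3.3.** *For every $i$ and $y>0$,*

$$E_a\,p_i(Z)^2\le C(1+q_i(a))^2,\tag{16}$$

$$\Pi_a\big(Z(x)<y\psi_i(x)\text{ for some }x\in S\big)\le Cy(1+q_i(a)).\tag{17}$$

*Proof.* By (7), Kolmogorov's criterion and (9), we have $Ep_j(G)^2\le C$. Let $a'=M\sum_{j\le J}(1+|i-j|)\psi_j$. Chebyshev's inequality gives

$$P(G+a'\not\ge0\text{ on }S)\le\sum_j\frac C{M^2(1+|i-j|)^2}\le\frac12$$

for a large constant $M$. Since $q_i(a')\le C$, it follows that $E_{a'}p_i(Z)^2\le2Ep_i(G+a')^2\le C$. Lemma 3.2 now gives (16).

For $b\in\mathbb R^S$, a shift of the Gaussian density gives

$$\frac{P(G+a-b\ge0\text{ on }S)}{P(G+a\ge0\text{ on }S)}=E_a\exp\Big(-\langle b,Z-a\rangle_*-\tfrac12|b|_*^2\Big).\tag{18}$$

Take $b=y\psi_i$, where we may assume $y\le1$. The left side is $\Pi_a(Z\ge y\psi_i)$. The right side is at least $1-y(E_ap_i(Z)+p_i(a))-Cy^2$. This proves (17). ∎

We now apply these estimates to $f$. Let $1/\rho$ be an integer, and let $t_\rho$ maximize $f$ over $D_\rho=D\cap\rho\mathbb Z^d$. Almost surely $t_\rho\to t^*$ as $\rho\to0$.

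If $H<1$, let $\mathcal E_\rho$ be the sure event. If $H>1$, let

$$\mathcal E_\rho=\{|\nabla f(t_\rho)|\le\rho^{H-1-\eta/2}\}.$$

On $\{t^*\in D^\circ\}$, almost surely $\mathcal E_\rho$ occurs for all small $\rho$. Indeed, each partial derivative of $f$ vanishes somewhere between the two corresponding grid neighbors of $t_\rho$, and $f\in C^{H'}$ for some $H'>H-\eta/2$.

Condition on $t_\rho=t$ and, if $H>1$, on $\nabla f(t)=\zeta$. By stationarity of the increments and (6), the vector $f(t)-f(t+x)$, indexed by $S=(D_\rho-t)\setminus\{0\}$, has law $\Pi_a$ with

$$a(x)=m(t)+\iota\,x\cdot\nabla m(t)-m(t+x)-\iota\Big[\zeta\cdot x+\tfrac12\nabla v_1(x)^\top\Sigma_0^{-1}(\zeta-\nabla m(t))\Big].$$

On $\mathcal E_\rho$ we have $[a]_j\le C2^{\delta j}+C\iota|\zeta|2^{-j(H-1)}$. Only scales with $2^{j+1}\ge\rho$ meet $S$. Since $\eta<\delta$, summation gives

$$q_i(a)\le C2^{\eta i}+C2^{-\eta i}\rho^{\eta/2},\tag{19}$$

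uniformly in $t$ and $\zeta$ on $\mathcal E_\rho$.

**LEMMA 3.4.** *For almost every $t\in D^\circ$ with respect to the law of $t^*$, and all $0<r\le\sqrt d$ and $y>0$,*

$$E^t\sup_{t'\neq t''}\frac{|f(t')-f(t'')|^2}{(|t'-t''|/r)^{2\theta}}\le Cr^{2H},\tag{20}$$

*where $t',t''$ range over the points of $D$ within distance $r$ of $t$, and*

$$P^t\big(f^*-f(t')<y\text{ for some }t'\in D\text{ with }|t'-t^*|\ge r\big)\le Cyr^{-H}.\tag{21}$$

*If $H<1$, then (21) also holds for the unconditional probability.*

*Proof.* Let $u\ge0$ be continuous with compact support in $D^\circ$. Choose $i$ with $2^{i-1}<r\le2^i$. Multiply (16) by $u(t_\rho)1_{\mathcal E_\rho}$ and take expectations. By (19) and Fatou's lemma as $\rho\to0$, the supremum in (20), multiplied by $u(t^*)$, has expectation at most $Cr^{2H}Eu(t^*)$. As $u$ is arbitrary, (20) follows.

The same argument applied to (17) gives, for every $j$,

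$$P^t\big(f^*-f(t')<y\psi_j(t'-t^*)\text{ for some }t'\in D\big)\le Cy.$$

Replace $y$ by $2y2^{-jH}$ and sum over $j$ with $2^{j+1}\ge r$ to obtain (21).

It suffices to consider dyadic $r$ and $y$, so one null set serves for all of them. When $H<1$ there is no condition on the gradient, and we may also take $u\equiv1$. ∎

The next lemma begins with a translation argument of the kind used in one dimension by Samorodnitsky and Shen (2013).

**LEMMA 3.5.** *The law of $t^*$, restricted to $D^\circ$, has a density $h$ that is positive almost everywhere. If $H<1$, then $h$ is bounded away from zero and $P(t^*\in\partial D)=0$.*

*Proof.* Suppose first that $m=0$. Let $\omega_\rho(r)$ be the probability that the origin maximizes $X$ over $\rho\mathbb Z^d\cap[-r,r]^d$. Each lattice point of $[0,r]^d$ maximizes $X$ over the lattice points of that cube with probability at least $\omega_\rho(r)$. Hence $\omega_\rho(r)\le(\rho/r)^d$. For $t\in D_\rho$ at distance at least $r$ from $\partial D$, we have $P(t_\rho=t)\le\omega_\rho(r)$. Letting $\rho\to0$ proves absolute continuity on $D^\circ$.

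With positive probability, the maximum of $X$ over $[-2,2]^d$ is attained in $(-1,1)^d$. This follows by adding a large smooth bump and using equivalence of laws. A union bound over the lattice points of $[-1,1]^d$ then gives $\omega_\rho(1)\ge c\rho^d$ for small $\rho$. Since $P(t_\rho=t)\ge\omega_\rho(1)$ for all $t\in D_\rho$, we obtain $h\ge c$. Equivalence of laws gives the first assertion for general $m$.

Now let $H<1$. Then $a(x)=m(t)-m(t+x)\ge-b(x)$, where $b=C\sum_{j\le J}2^{(1-H)j}\psi_j$. By (9) and (16), both $|b|_*$ and $E_0|\langle b,Z\rangle_*|$ are bounded. Formula (18) with zero mean and Jensen's inequality give

$$P(t_\rho=t)\ge P(G-b\ge0\text{ on }S)\ge cP(G\ge0\text{ on }S)\ge c\rho^d.$$

Thus $h\ge c$ for general $m$.

For the boundary assertion we may again take $m=0$. Let $M(I)$ be the maximum of $X-X(0)$ over $I\times[0,1]^{d-1}$. Its expectation depends only on the length of the interval $I$. For overlapping intervals,

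$$M(I\cup I')+M(I\cap I')\le M(I)+M(I'),$$

so this expectation is concave in the length. Therefore $E[M([0,1])-M([0,1-r])]\le Cr$ for $r\le1/2$. By Markov's inequality and the unconditional form of (21),

$$P(t_1^*=1)\le Cr/y+Cyr^{-H}.$$

Take $y=r^{(1+H)/2}$ and let $r\to0$. The other facets are treated in the same way. ∎

We can now identify the local limit. Put $Y_\varepsilon(x)=\varepsilon^{-H}\big(f^*-f(t^*+\varepsilon x)\big)$.

**THEOREM 3.1.** *Assume (A1) and (A2), with $0<H<2$ and $H\ne1$. There is a continuous random field $Y\ge0$ on $\mathbb R^d$, whose law depends only on $\varphi_0$, such that for almost every $t\in D^\circ$,*

$$Y_\varepsilon\Rightarrow Y\quad\text{in }C(\mathbb R^d)\text{ under }P^t,\text{ as }\varepsilon\to0.$$

*For every $r>0$ the fields $Y(r\,\cdot)$ and $r^HY$ have the same law, and*

$$E\max_{|x|\le r}Y(x)^2\le Cr^{2H},\qquad P\Big(\inf_{|x|\ge r}Y(x)<y\Big)\le Cyr^{-H}.\tag{22}$$

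*Proof.* We raise the mean at scales far from $\varepsilon$ until the conditioning event has a probability bounded away from zero. Lemma 3.2 shows that this has little effect at scale $\varepsilon$.

For an integer $K\ge1$ put $b^K=\sum_{|j|>K}|j|\psi_j$, where the restriction $j\le J$ is dropped. For an integer $L>K$ let $\mathcal A_L=\{2^{-L}\le|x|\le2^L\}$. Every nonzero $x\notin\mathcal A_L$ lies in some $A_j$ with $|j|\ge L$ and $b^K(x)\ge\frac12|j|2^{jH}$. By self-similarity of $B$ and Chebyshev's inequality,

$$P(B+b^K<0\text{ somewhere outside }\mathcal A_L)\le C/L.\tag{23}$$

By (7), the same bound holds for $G^\varepsilon$ on $\{|x|\le\sqrt d/\varepsilon\}$.

Let $u\ge0$ be a test function equal to one on $\mathcal A_L$ and zero near the origin. The proof of (11) applies to $B$, so $u$ belongs to the Cameron–Martin space of $B$. This has two consequences.

First, $\min_{\mathcal A_L}(B+b^K)$ has no atoms, since its law is equivalent to all of its translates. The same holds with $G^\varepsilon$ in place of $B$.

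Second, (23) shows that $B+b^K+Mu\ge0$ everywhere with positive probability when $L$ and then $M$ are large. Hence $P(B+b^K\ge0\text{ everywhere})>0$. Let $Y^K$ be $B+b^K$ conditioned on this event.

Let $F(y)$ be a bounded Lipschitz function of finitely many values $y(x_1),\dots,y(x_l)$. For $z\in\mathbb R^S$, let $F_\rho(z)$ be the same function of the values of $\varepsilon^{-H}z$ at the lattice points nearest to $\varepsilon x_1,\dots,\varepsilon x_l$. Fix an open set $O$ with closure in $D^\circ$, and let $S=(D_\rho-t)\setminus\{0\}$ with $t\in O\cap D_\rho$. Put $b_\varepsilon=\varepsilon^Hb^K(\cdot/\varepsilon)$. We claim that

$$\lim_{\varepsilon\to0}\limsup_{\rho\to0}\sup_t\big|E_{b_\varepsilon}F_\rho(Z)-EF(Y^K)\big|=0.\tag{24}$$

Indeed,

$$E_{b_\varepsilon}F_\rho(Z)=\frac{E[F_\rho(G+b_\varepsilon);\,G+b_\varepsilon\ge0\text{ on }S]}{P(G+b_\varepsilon\ge0\text{ on }S)}.$$

Imposing the constraint only on $S\cap\varepsilon\mathcal A_L$ changes the numerator and denominator by $O(1/L)$. For small $\varepsilon$ this set equals $\rho\mathbb Z^d\cap\varepsilon\mathcal A_L$, whatever $t$ is. Let $\rho\to0$ and then $\varepsilon\to0$, using (8) and the absence of atoms. Finally let $L\to\infty$, using (23). The limiting denominator is positive, so (24) follows.

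Choose $i$ with $2^{i-1}<\varepsilon(1+|x_1|+\dots+|x_l|)\le2^i$. For small $\rho$, the function $F_\rho$ is Lipschitz with respect to $p_i$, with a constant depending only on $F$. Also $[b_\varepsilon]_j\le C(1+|j-\log_2\varepsilon|)$, and $[b_\varepsilon]_j=0$ when $|j-\log_2\varepsilon|\le K-1$. For the mean $a$ in (19), Lemma 3.2 therefore gives

$$|E_aF_\rho(Z)-E_{b_\varepsilon}F_\rho(Z)|\le C_F\big(\varepsilon^\eta+\varepsilon^{-\eta}\rho^{\eta/2}+K2^{-\eta K}\big).$$

Combine this with (24), and integrate on $\mathcal E_\rho$ against continuous functions of $t_\rho$ supported in $O$. Letting $\rho\to0$ by bounded convergence, we obtain

$$\limsup_{\varepsilon\to0}\ \operatorname*{ess\,sup}_{t\in O}\big|E^tF(Y_\varepsilon)-EF(Y^K)\big|\le C_FK2^{-\eta K}.$$

Since $E^tF(Y_\varepsilon)$ is continuous in $\varepsilon$, only rational $\varepsilon$ need be considered in forming the exceptional set. It follows that $\lim_KEF(Y^K)$ exists and equals $\lim_\varepsilon E^tF(Y_\varepsilon)$ for almost every $t\in D^\circ$.

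By (20), the laws of $Y_\varepsilon$ under $P^t$ are tight as $\varepsilon\to0$. A countable determining family of functions $F$ now shows that they converge to a single law. This law is determined by the $Y^K$, and hence by $\varphi_0$. Self-similarity follows from $Y_{r\varepsilon}=r^{-H}Y_\varepsilon(r\,\cdot)$. The bounds (22) follow from (20), (21) and the portmanteau theorem. ∎

## 4. Optimal Algorithms

For a nonempty locally finite set $T\subset\mathbb R^d$, define the local error

$$\ell(T)=E\inf_{x\in T}Y(x).$$

It decreases when points are added, and $\ell(rT)=r^H\ell(T)$.

Let $\Omega_y=\{x:Y(x)\le y\}$ and $V_y=|\Omega_y|$. For $y>0$ the set $\Omega_y$ contains a neighborhood of the origin, and by (22) it is almost surely bounded. By self-similarity, $V_y$ has the law of $y^{1/\alpha}V_1$. The two constants in (1) are

$$\kappa_{\rm ran}=\int_0^\infty Ee^{-V_y}\,dy=\Gamma(1+\alpha)\,EV_1^{-\alpha},\qquad \kappa_{\rm det}=\inf_T\,(\#T)^\alpha\int_D\ell(T-t)\,dt,\tag{25}$$

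where the infimum is over nonempty finite $T\subset\mathbb R^d$. Both depend only on $\varphi_0$. The first is the mean of $\ell$ at a Poisson process of unit intensity, so it is finite by (22).

**LEMMA 4.1.** *For almost every $t\in D^\circ$, every nonempty finite $T\subset D$ with $r=\operatorname{dist}(t,T)>0$ satisfies*

$$cr^H\le E^t\Delta(T)\le Cr^H,\qquad cr^H\le\ell(T-t)\le Cr^H.$$

*For such $t$, the ratio $E^t\Delta(T)/\ell(T-t)$ tends to one as $r\to0$, uniformly in $T$. Moreover, deleting the points farther than $Lr$ from $t$, where $L\ge1$, changes $\ell(T-t)$ by at most $CL^{-H/4}r^H$. The bounds for $\ell$ hold for all $t$ and all nonempty locally finite $T$.*

*Proof.* The upper bounds follow from (20) and (22), using the nearest site. The lower bounds follow from (21) and (22), with $y$ a small multiple of $r^H$.

For the deletion estimate, scale so that $r=1$. Put $U=\max_{|x|\le1}Y(x)$ and $I=\inf_{|x|\ge L}Y(x)$. The change is at most $E[U;I<U]$. By (22),

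$$P(I<U)\le P(I<L^{H/2})+P(U>L^{H/2})\le CL^{-H/2}.$$

The Cauchy–Schwarz inequality gives the estimate. By (20) and (21), the same argument applies to $E^t\Delta(T)$.

Theorem 3.1 and the second moment bounds allow us to couple $Y_r$ and $Y$ so that $E\max_{|x|\le L}|Y_r-Y|\to0$ as $r\to0$. Hence

$$r^{-H}|E^t\Delta(T)-\ell(T-t)|\le CL^{-H/4}+o(1),$$

uniformly in $T$. Let $L\to\infty$. ∎

**LEMMA 4.2.** *Suppose that, along a subsequence, probability measures $\nu_n$ on $D$ converge weakly to $\nu$. Let $g$ be the density of the absolutely continuous part of $\nu$. Along that subsequence,*

$$\liminf n^\alpha E\Delta_n^{\nu_n}\ge\kappa_{\rm ran}\int_Dhg^{-\alpha}.$$

*If $\nu_n$ is the empirical measure of an $n$-point set $T_n$, then also*

$$\liminf n^\alpha E\Delta(T_n)\ge\kappa_{\rm det}\int_Dhg^{-\alpha}.$$

*Proof.* In each part, pass first to a subsequence that realizes the lower limit.

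*Random sites.* Let $T$ be the sample, put $\varepsilon=n^{-1/d}$, and fix $L>0$. By Lemma 4.1, for almost every $t$,

$$\min\big(L,n^\alpha E^t\Delta(T)\big)-\min\big(L,n^\alpha\ell(T-t)\big)\to0,$$

uniformly over the possible values of $T$. By Jensen's inequality it follows that $n^\alpha E\Delta_n^{\nu_n}\ge\int hu_n-o(1)$, where

$$u_n(t)=E\min\Big(L,\min_{x\in(T-t)/\varepsilon}Y(x)\Big)=\int_0^LE\big(1-\nu_n(t+\varepsilon\Omega_y)\big)^n\,dy.$$

Pass to a weak-* limit $u$ of the $u_n$ in $L^\infty(D)$. For a closed cube $Q\subset D^\circ$, Fubini's theorem gives

$$\int_Q\nu_n(t+\varepsilon\Omega_y)\,dt\le n^{-1}V_y\,\nu_n(Q+\varepsilon\Omega_y).$$

Since $\Omega_y$ is bounded, $\limsup\nu_n(Q+\varepsilon\Omega_y)\le\nu(Q)$. Convexity of $p\mapsto(1-p)^n$ and Fatou's lemma now give

$$\frac1{|Q|}\int_Qu\ge\int_0^LE\exp\big(-V_y\,\nu(Q)/|Q|\big)\,dy.$$

By Lebesgue differentiation, $u(t)\ge\int_0^LEe^{-g(t)V_y}dy$ almost everywhere. As $L\to\infty$, the right side increases to $\kappa_{\rm ran}g(t)^{-\alpha}$. This proves the first assertion.

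*Deterministic sites.* Fix $\gamma>0$. Add to $T_n$ a regular grid in $D$ with $(\gamma+o(1))n$ points, and call the result $T_n'$. The functions $u_n(t)=n^\alpha\ell(T_n'-t)$ are bounded by $C\gamma^{-\alpha}$. By Lemma 4.1 and dominated convergence,

$$n^\alpha E[\Delta(T_n');\,t^*\in D^\circ]=\int hu_n+o(1).\tag{26}$$

Again pass to a weak-* limit $u$.

Let $Q\subset D^\circ$ be a closed cube and $Q^+$ a slightly larger concentric closed cube. By the deletion estimate, the sites outside $Q^+$ change $u_n$ on $Q$ by $o(1)$. The definition of $\kappa_{\rm det}$ and scaling then give

$$\int_Qu_n\ge\kappa_{\rm det}|Q|^{1+\alpha}\big(\#(T_n'\cap Q^+)/n\big)^{-\alpha}-o(1).$$

Let $n\to\infty$, shrink $Q^+$ to $Q$, and differentiate. We obtain $u\ge\kappa_{\rm det}(g+\gamma)^{-\alpha}$ almost everywhere. Since $\Delta(T_n)\ge\Delta(T_n')$, the second assertion follows on letting $\gamma\to0$. ∎

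When $H>1$ the maximizer can lie on the boundary, and we reserve a small share of the sites for this event. Fix $H'$ with $\max(1,H(d-1)/d)<H'<H$. If $t^*$ lies in the relative interior of a face of $D$, the derivatives of $f$ along that face vanish at $t^*$. Hence, for $t$ in the same face,

$$f^*-f(t)\le M|t-t^*|^{H'},\tag{27}$$

where $M$ is an integrable random variable. Note that $n^{-H'/j}=o(n^{-\alpha})$ for $1\le j<d$.

Let $\nu_\square$ be the average of the uniform distributions on the $3^d$ faces of $D$, including $D$ itself and its vertices.

**LEMMA 4.3.** *Let $\nu$ be a distribution on $D$ whose absolutely continuous part has a density $g$ bounded away from zero. If $H>1$, suppose also that $\nu\ge\gamma\nu_\square$ for some $\gamma>0$. Then*

$$n^\alpha E\Delta_n^\nu\to\kappa_{\rm ran}\int_Dhg^{-\alpha}.$$

*Proof.* Let $T$ be the sample and $\varepsilon=n^{-1/d}$. We have $P(\operatorname{dist}(t,T)>r)\le e^{-cnr^d}$. Thus every moment of $\operatorname{dist}(t,T)/\varepsilon$ is bounded uniformly in $t$ and $n$. Lemma 4.1 and dominated convergence give

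$$n^\alpha E[\Delta_n^\nu;\,t^*\in D^\circ]=\int_Dh(t)\int_0^\infty E\big(1-\nu(t+\varepsilon\Omega_y)\big)^n\,dy\,dt+o(1).$$

The inner integrand is the probability that the minimum of $Y$ over $(T-t)/\varepsilon$ exceeds $y$. By (22), it is at most $\min(1,Cy^{-2})$.

For almost every $t$, Lebesgue differentiation gives $n\nu(t+\varepsilon\Omega)\to g(t)|\Omega|$ for all bounded Borel sets $\Omega$. The double integral therefore tends to $\kappa_{\rm ran}\int hg^{-\alpha}$.

For $H<1$ the boundary contributes nothing, by Lemma 3.5. For $H>1$, (27) shows that a face of dimension $j\in\{1,\dots,d-1\}$ contributes $O(n^{-H'/j})$. The event that some face or vertex receives no site has exponentially small probability and is independent of $f$. Thus the boundary contributes $o(n^{-\alpha})$. ∎

We come to the main result. Put

$$g^*=\frac{h^{d/(d+H)}}{\int_Dh^{d/(d+H)}},\qquad\Lambda=\Big(\int_Dh^{d/(d+H)}\Big)^{(d+H)/d}.$$

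**THEOREM 4.1.** *Let $f$ be a smooth trend plus a Gaussian field with stationary increments satisfying (A1) and (A2), with $0<H<2$ and $H\ne1$.*

(a) *The minimal errors satisfy*

$$n^{H/d}e_n^{\rm ran}\to\kappa_{\rm ran}\Lambda,\qquad n^{H/d}e_n^{\rm det}\to\kappa_{\rm det}\Lambda.$$

(b) *Any sequence of sampling distributions attaining the first limit converges weakly to $g^*(t)\,dt$. So do the empirical measures of any sequence of $n$-point sets attaining the second.*

(c) *If $H<1$, independent sampling from the fixed density $g^*$ attains the first limit. If $H>1$ and $0<\gamma<1$, independent sampling from $(1-\gamma)g^*(t)\,dt+\gamma\nu_\square$ attains it up to a factor at most $(1-\gamma)^{-H/d}$.*

*Proof.* If $\int g\le1$ and $\int hg^{-\alpha}<\infty$, Hölder's inequality gives

$$\int h^{1/(1+\alpha)}\le\Big(\int hg^{-\alpha}\Big)^{1/(1+\alpha)}\Big(\int g\Big)^{\alpha/(1+\alpha)}.$$

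Hence $\int hg^{-\alpha}\ge\Lambda$, with equality exactly when $g=g^*$ almost everywhere.

Both constants in (25) are positive. For $\kappa_{\rm ran}$ this follows from $V_1<\infty$. For $\kappa_{\rm det}$, let $\#T=N$. The set of $t$ for which $T-t$ meets $\Omega_y$ has volume at most $NV_y$, so

$$\int_D\ell(T-t)\,dt\ge\int_0^\infty E(1-NV_y)_+\,dy=N^{-\alpha}\,\frac{EV_1^{-\alpha}}{1+\alpha}.\tag{28}$$

Since the probability measures on $D$ are weakly compact, Lemma 4.2 now gives the lower bounds in (a), and also (b). Lemmas 3.5 and 4.3 give (c), and therefore the upper bound for $e_n^{\rm ran}$.

It remains to construct deterministic sites. Fix $\gamma>0$ and an $N$-point set $T$ with

$$N^\alpha\int_D\ell(T-t)\,dt\le\kappa_{\rm det}+\gamma.$$

Partition $D$ into equal dyadic cubes $Q$. Let $g$ be the step function whose value $g_Q$ on $Q$ is $\gamma$ plus the average of $g^*$ over $Q$.

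Divide each $Q$ into $\lfloor(ng_Q|Q|/N)^{1/d}\rfloor^d$ congruent cubic cells. For each cell take the image of $T$ under the scaling and translation that carry $D$ onto that cell. Discard the points outside $D$. Add a regular grid of about $\gamma n$ points on every face of positive dimension, including $D$, and add the vertices. For large $n$ the resulting set $T_n'$ has at most $(1+C\gamma)n$ points.

The functions $u_n(t)=n^\alpha\ell(T_n'-t)$ are uniformly bounded, and (26) holds. On each cell in $Q$ from whose copy of $T$ no point was discarded, the average of $u_n$ is at most

$$(1+o(1))(\kappa_{\rm det}+\gamma)g_Q^{-\alpha}.$$

The other cells have total volume $o(1)$. Every weak-* limit of the $u_n$ is therefore at most $(\kappa_{\rm det}+\gamma)g^{-\alpha}$.

Boundary maximizers contribute $o(n^{-\alpha})$, by Lemma 3.5 or (27). It follows that

$$\limsup n^\alpha e_n^{\rm det}\le(1+C\gamma)^\alpha(\kappa_{\rm det}+\gamma)\int hg^{-\alpha}.$$

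As the partition is refined, the integral tends to $\int h(g^*+\gamma)^{-\alpha}\le\Lambda$. Let $\gamma\to0$. ∎

For $H<1$, Lemma 4.3 also compares $g^*$ with the two obvious alternatives. Sampling from $g^*$, from $h$, and from the uniform density gives limiting normalized errors equal to $\kappa_{\rm ran}$ times, respectively,

$$\Lambda\ \le\ \int_Dh^{1-\alpha}\ \le\ 1.$$

For Brownian motion, $h$ is the arcsine density, $\alpha=1/2$ and $\kappa_{\rm ran}=1/\sqrt2$. We then recover the three constants of Al-Mharmah and Calvin (1996).

The last theorem compares random and deterministic sites.

**THEOREM 4.2.** *Under the assumptions of Theorem 4.1,*

$$1<\lim_{n\to\infty}\frac{e_n^{\rm ran}}{e_n^{\rm det}}=\frac{\kappa_{\rm ran}}{\kappa_{\rm det}}\le\Gamma(2+H/d).$$

*In particular, the limit depends only on $\varphi_0$.*

*Proof.* The upper bound follows from (25) and (28).

For the strict inequality, let $\Xi$ consist of one uniform point in each unit cell of $\mathbb Z^d$, chosen independently. Let $U$ be an independent uniform point of $D$. Given $Y$ and $U$, the probability that $\Xi-U$ misses $\Omega_y$ is $\prod_z(1-p_z)$, where $p_z$ is the volume of the part of $\Omega_y+U$ in cell $z$. Since $\sum_zp_z=V_y\in(0,\infty)$, this product is strictly less than $e^{-V_y}$. Therefore

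$$E\ell(\Xi-U)<\kappa_{\rm ran}.$$

Shrink the $N^d$ points of $\Xi\cap[0,N]^d$ by the factor $N$ and use them in (25). This gives

$$\kappa_{\rm det}\le N^{-d}\int_{[0,N]^d}E\ell\big((\Xi\cap[0,N]^d)-t\big)\,dt.$$

Every $t\in[0,N]^d$ has a site within distance $\sqrt d$. By the bounds on $\ell$ in Lemma 4.1, the right side therefore tends to $E\ell(\Xi-U)$ as $N\to\infty$. ∎

## 5. Conclusions

The Beta(2/3,2/3) rule is one case of a general law. For Gaussian priors satisfying (A1) and (A2), with $0<H<2$ and $H\neq1$, the asymptotically optimal density of sites is the normalized $d/(d+H)$ power of the density of the maximizer. This holds whether the sites are independent or deterministic. The reason is that the limiting shape of the function at its maximum does not depend on where in the interior that maximum lies.

Independent sampling is strictly less efficient than the best deterministic choice throughout this class, but the loss is bounded. To reach the same small error it needs asymptotically at most $\Gamma(2+\alpha)^{1/\alpha}$ times as many observations. By log-convexity of the gamma function, this factor is at most $2$ when $H\le d$, and it is less than $\sqrt6$ in every case considered.

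The constants (25) are characterized here but not evaluated. The argument does not cover $H=1$ or $H=2$, where the decay in (13) disappears. Nor does it cover $H>2$, where the local shape is given by the random Hessian at the maximizer.

## References

Al-Mharmah, H. and J. M. Calvin (1996), Optimal random non-adaptive algorithm for global optimization of Brownian motion, *J. Global Optim.* **8**, 81–90.

Asmussen, S., P. Glynn and J. Pitman (1995), Discretization error in simulation of one-dimensional reflecting Brownian motion, *Ann. Appl. Probab.* **5**, 875–896.

Bisewski, K. and G. Jasnovidov (2021), On the speed of convergence of discrete Pickands constants to continuous ones, arXiv:2108.00756.

Calvin, J. M. (1996), An asymptotically optimal non-adaptive algorithm for minimization of Brownian motion, in *The Mathematics of Numerical Analysis*, Lectures in Applied Mathematics **32**, American Mathematical Society, Providence.

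Calvin, J. M. and P. W. Glynn (1997), Average case behavior of random search for the maximum, *J. Appl. Probab.* **34**, 632–642.

Combes, J. M. and L. Thomas (1973), Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.* **34**, 251–270.

Funaki, T. and H. Spohn (1997), Motion by mean curvature from the Ginzburg–Landau $\nabla\phi$ interface model, *Comm. Math. Phys.* **185**, 1–36.

Graf, S. and H. Luschgy (2000), *Foundations of Quantization for Probability Distributions*, Springer, Berlin.

Groeneboom, P., G. Jongbloed and J. A. Wellner (1999), Integrated Brownian motion, conditioned to be positive, *Ann. Probab.* **27**, 1283–1303.

Grünewälder, S., J.-Y. Audibert, M. Opper and J. Shawe-Taylor (2010), Regret bounds for Gaussian process bandit problems, in *Proceedings of AISTATS 2010*, 273–280.

Ivanovs, J. (2018), Zooming in on a Lévy process at its supremum, *Ann. Appl. Probab.* **28**, 912–940.

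Kim, J. and D. Pollard (1990), Cube root asymptotics, *Ann. Statist.* **18**, 191–219.

Mönch, C. (2026), Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion, arXiv:2607.21374.

Ritter, K. (1990), Approximation and optimization on the Wiener space, *J. Complexity* **6**, 337–364.

Samorodnitsky, G. and Y. Shen (2013), Is the location of the supremum of a stationary process nearly uniformly distributed?, *Ann. Probab.* **41**, 3494–3517.

Vazquez, E. and J. Bect (2011), Sequential search based on kriging: convergence analysis of some algorithms, arXiv:1111.3866.

Wasilkowski, G. W. (1992), On average complexity of global optimization problems, *Math. Programming* **57**, 313–324.

Zador, P. L. (1982), Asymptotic quantization error of continuous signals and the quantization dimension, *IEEE Trans. Inform. Theory* **28**, 139–149.
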